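\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\perf}{\mathrm{risk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Deriving the Joint Hyperparameter Scaling Law\\ via a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a convergence bound under a token budget is one way to predict how hyperparameters should change as training gets longer. For optimizers based on a Linear Minimization Oracle (LMO), Shulgin et al.\ showed that joint tuning at budget $T$ gives a batch size of order $T^{1/6}$, a learning rate of order $T^{-7/12}$, and a momentum $1-\alpha$ with $\alpha$ of order $T^{-1/3}$. Their proof eliminates the variables one at a time and then analyzes the root of a cubic. We give a shorter proof with no derivatives and no cubic: we rescale the variables and compare with a single point, using the inequality of arithmetic and geometric means. The argument keeps every term of the objective, respects the constraints, and yields all leading constants. It also applies to integer batch sizes and step counts.
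\end{abstract}

\section{Introduction}

Long training runs are too expensive to tune directly, so their hyperparameters are usually extrapolated from short ones. A recent line of work obtains extrapolation rules from convergence bounds \cite{shulgin,islamov,dang}. Shulgin et al.~\cite{shulgin} do this with a bound of Kovalev~\cite{kovalev}, which covers normalized SGD, signSGD and Muon. Two of their theorems freeze one hyperparameter and minimize a truncated bound. Their central result \cite[Theorem~3]{shulgin} tunes learning rate, momentum and batch size together, with all five terms of the bound present.

The joint problem is harder because its leading terms do not determine the batch size. Many batch sizes attain the rate $T^{-1/4}$, so matching upper and lower bounds on the rate cannot locate the minimizer. The proof in \cite[App.~B.3]{shulgin}, the only earlier one we know of, therefore characterizes the minimizer exactly and extracts its asymptotics afterwards. We show that the exact characterization can be skipped.

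\textbf{(i)} After a change of variables, the objective is a multiple of $F(x,y)+\eps\,G(x,y,z)$, where $\eps\propto T^{-1/3}$. The functions $F$ and $G$ involve neither the budget nor the problem constants.

\textbf{(ii)} The inequality of arithmetic and geometric means (AM--GM) gives $F\ge4$ and $G(1,1,z)\ge3$, each with a single equality case. A point that does at least as well as $(1,1,1)$ must have $F\le4+3\eps$ and $G\le3$. This forces it towards $(1,1,1)$, which is the scaling law.

\textbf{(iii)} The same argument handles integer constraints and other numerical coefficients. The exact minimizer can be recovered afterwards in a few lines.

\textbf{A note on the tools.} Both are classical. Minimizing a sum of monomials by AM--GM is the starting point of geometric programming \cite{zener,duffin}. The comparison in (ii) is the selection argument for a vanishing Tikhonov-type penalty \cite{anzellotti,attouch}. Our contribution is to put the joint tuning problem in a form where these two suffice. The proof assumes only AM--GM and elementary compactness.

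\section{Preliminaries}

Let $f:\R^d\to\R$ be bounded below, and fix a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$. We write $u_T\sim v_T$ if $u_T/v_T\to1$ as $T\to\infty$.

\textbf{Optimizers.} With learning rate $\eta$, momentum $1-\alpha$ and mini-batch gradients $g_b^k$ of batch size $b$, the LMO method \cite{pethick,kovalev} iterates
\[
m^{k+1}=(1-\alpha)m^k+\alpha g_b^k,
\qquad
w^{k+1}\in w^k+\eta\operatorname*{arg\,min}_{\|v\|\le1}\langle m^{k+1},v\rangle .
\]

\textbf{Convergence bounds.} Suppose that $\nabla f$ is $L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_\star$, that $\|\cdot\|_\star\le\rho\|\cdot\|_2$, and that $g_b^k$ is unbiased with Euclidean variance at most $\sigma^2/b$. Set $m^0=g_b^0$ and $\Delta_0=f(w^0)-\inf f$. For $\eta>0$ and $\alpha\in(0,1)$, Kovalev \cite[Theorem~2]{kovalev} shows that
\begin{equation}\label{eq:bound}
\E\Big[\min_{1\le k\le K}\|\nabla f(w^k)\|_\star\Big]
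\le
\frac{\Delta_0}{\eta K}+\frac{2\rho\sigma}{\alpha\sqrt b\,K}
+2\rho\sigma\sqrt{\frac\alpha b}+\frac{7L\eta}{2}+\frac{2L\eta}{\alpha}.
\end{equation}
This inequality only motivates the objective below. Here, as in \cite{shulgin}, the theorem concerns the minimizer of an explicit function.

\section{Derivation of the Scaling Law}

\textbf{Proxy objective.} With the token budget $T=bK$, the proxy of \cite{shulgin} is
\begin{equation}\label{eq:proxy}
\perf_T(\eta,\alpha,b)
=
\underbrace{\frac{C_1b}{\eta T}+\frac{C_3\eta}{\alpha}+C_2\sqrt{\frac\alpha b}}_{\text{invariant terms}}
\;+\;
\underbrace{C_3\eta+\frac{C_2\sqrt b}{\alpha T}}_{\text{selecting terms}} .
\end{equation}
There $(C_1,C_2,C_3)=(\Delta_0,2\rho\sigma,4L)$; we allow any positive constants. The first three terms are unchanged when $\eta$, $\alpha$ and $b$ are multiplied by a common factor, so the last two must select that factor. It is convenient to measure the budget in a problem-dependent unit $n$:
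\[
n\coloneqq\frac{C_2^2}{4C_1C_3},\qquad \tau\coloneqq\frac Tn .
\]
In this notation the fixed-batch schedules of \cite[Theorem~2 and App.~B.2]{shulgin}, with their constants, are
\begin{equation}\label{eq:fixed}
\bar\alpha_T(b)\coloneqq\frac bn\,\tau^{-1/2},
\qquad
\bar\eta_T(b)\coloneqq\sqrt{\frac{C_1}{C_3}}\;\frac bn\,\tau^{-3/4}.
\end{equation}

\subsection{Optimization of the Proxy Objective}

The following is \cite[Theorem~3]{shulgin}, with each proportionality made into an explicit asymptotic equivalence.

\begin{theorem}[Joint tuning at a fixed token budget]\label{thm:main}
Fix $C_1,C_2,C_3>0$. For $\tau\ge\max\{1,n^{-6}\}$, the proxy \eqref{eq:proxy} attains its minimum $\perf_T^\star$ over $\eta>0$, $\alpha\in(0,1]$ and $b\ge1$. As $T\to\infty$, every choice of minimizers satisfies
\begin{equation}\label{eq:law}
b_T^\star\sim n\,\tau^{1/6},
\qquad
\eta_T^\star\sim\sqrt{C_1/C_3}\;\tau^{-7/12},
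\qquad
\alpha_T^\star\sim\tau^{-1/3},
\end{equation}
and
\begin{equation}\label{eq:value}
\perf_T^\star=\sqrt{C_1C_3}\,\Big(4\,\tau^{-1/4}+\big(3+o(1)\big)\,\tau^{-7/12}\Big).
\end{equation}
The joint optimum also agrees with the fixed-batch schedules: $\alpha_T^\star\sim\bar\alpha_T(b_T^\star)$ and $\eta_T^\star\sim\bar\eta_T(b_T^\star)$.
\end{theorem}

The complete proof is Appendix~\ref{app:main}. The two terms of \eqref{eq:value} come from the two groups in \eqref{eq:proxy}. Thus the exponent $1/6$ is decided by a part of the objective of relative size $T^{-1/3}$.

\subsection{Variants and finite budgets}

The results of this subsection are not used in the proof of Theorem~\ref{thm:main}. We first ask \emph{whether the law depends on the simplifications made in the proxy}, which treats $b$ and $K$ as real numbers and replaces both $7L/2$ and $2L$ by $4L$. Appendix~\ref{app:variants} shows that the exponents do not.

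\begin{corollary}[Integer constraints and general coefficients]\label{cor:variants}
The following hold as $T\to\infty$.
\begin{enumerate}
\item Minimize $\perf_{bK}(\eta,\alpha,b)$ over $\eta>0$, $\alpha\in(0,1]$ and positive integers $b,K$ with $bK\le T$. All asymptotic conclusions of Theorem~\ref{thm:main} remain valid.
\item Replace the selecting term $C_3\eta$ in \eqref{eq:proxy} by $\kappa C_3\eta$, for a fixed $\kappa>0$. The conclusions remain valid once the three schedules in \eqref{eq:law} are multiplied by $\kappa^{-2/3}$ and the coefficient $3$ in \eqref{eq:value} by $\kappa^{1/3}$.
\end{enumerate}
\end{corollary}

The choice $C_3=2L$, $\kappa=7/4$ gives the right-hand side of \eqref{eq:bound}, which is the function treated in \cite[App.~B.3]{shulgin}. We obtain $\alpha_T^\star\sim2\cdot7^{-2/3}(\rho\sigma)^{2/3}(\Delta_0LT)^{-1/3}$, matching the constant found there.

The earlier proof also describes the minimizer at a finite budget. Appendix~\ref{app:exact} recovers the corresponding description for \eqref{eq:proxy}.

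\begin{corollary}[Exact minimizer]\label{cor:exact}
For large $T$, the minimizer in Theorem~\ref{thm:main} is unique. Its coordinate $\alpha=\alpha_T^\star$ is the positive solution of $\tau\alpha^3=1+\alpha$, and
\[
b_T^\star=n\,\tau^{1/6}\,\frac{(1+\alpha)^{5/6}}{1+2\alpha},
\qquad
\eta_T^\star=\sqrt{\frac{C_1}{C_3}}\;\tau^{-7/12}\,\frac{(1+\alpha)^{1/12}}{(1+2\alpha)^{1/2}} .
\]
In particular, $\alpha_T^\star=\tau^{-1/3}+\frac13\tau^{-2/3}+O(\tau^{-1})$.
\end{corollary}

\section{Discussion and Connections with the Literature}

\textbf{Comparison with the original proof.} Shulgin et al.\ minimize over $\eta$ and then over $b$, which leaves a nested radical in $\alpha$. They differentiate the radicand, square the stationarity condition to obtain a cubic, and determine the order and leading constant of its root. Finally they substitute back through both partial minimizers. The proof here computes no partial minimizer and uses no stationarity condition. The three schedules and their agreement with \eqref{eq:fixed} all follow from one limit, and the constraints need checking at only one point.

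\textbf{Origin of the change of variables.} The closest antecedent is in \cite{shulgin} itself. Its Appendix~C.2 observes that the tuned leading terms do not depend on $b$. Its Appendix~B.5 evaluates the other two terms along the fixed-batch schedules, whose exponents in $T$ go back to Cutkosky and Mehta~\cite{cutkosky}, and finds the orders $bT^{-3/4}$ and $(bT)^{-1/2}$. Equating these suggests $b\propto T^{1/6}$, and hence our coordinates. That calculation alone does not exclude a better point away from those schedules. The comparison step does.

\textbf{Other batch-size rules.} Dang et al.~\cite{dang} derive from a stochastic differential equation the rule that multiplying the batch size by $\lambda$ should multiply the learning rate by $\lambda$ and raise the momentum to the power $\lambda$. To first order in $\alpha$, this is the symmetry of the invariant terms in \eqref{eq:proxy}. Islamov et al.~\cite{islamov} work with a different bound, under a Kurdyka--\L{}ojasiewicz condition. They also find a range of batch sizes with equal leading error, and choose its upper end, of order $T^{2/3}$. Schaipp~\cite{schaipp} relates the fixed-momentum theorem of \cite{shulgin} to an empirical law for the loss. These results concern problems other than the joint minimization of \eqref{eq:proxy}.

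\section{Conclusion}

The joint scaling law follows from two applications of AM--GM and one comparison. The first application fixes the learning rate and momentum relative to the batch size, and the second fixes the batch size. The comparison shows that optimizing in this order is asymptotically correct.

\paragraph{Limitations and future work.} Like the theorem it reproves, our result describes the minimizer of an upper bound at fixed model size. It does not show that these schedules are best for actual training, where the best transfer rule can depend on the task \cite{dang}. It would be useful to know whether bounds that include weight decay or learning-rate schedules split in the same way.

\appendix

\section{Proofs}

We use AM--GM in the following form: $k$ positive numbers with product $1$ have sum at least $k$, with equality if and only if all of them equal $1$.

\subsection{Joint tuning, large budget}\label{app:main}

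We prove Theorem~\ref{thm:main}. Let $\tau\ge\max\{1,n^{-6}\}$ and put $\eps\coloneqq\tau^{-1/3}\le1$.

\paragraph{Step 1: rescale.}
Every positive triple $(\eta,\alpha,b)$ can be written uniquely as
\begin{equation}\label{eq:sub}
b=n\,\tau^{1/6}z,
\qquad
\alpha=\tau^{-1/3}xz,
\qquad
\eta=\sqrt{C_1/C_3}\;\tau^{-7/12}yz,
\qquad x,y,z>0 .
\end{equation}
Substituting into \eqref{eq:proxy} term by term, with $T=n\tau$ and $C_2=2\sqrt{nC_1C_3}$, gives the identity
\begin{equation}\label{eq:identity}
\frac{\perf_T(\eta,\alpha,b)}{\sqrt{C_1C_3}\;\tau^{-1/4}}
=
\underbrace{\frac1y+\frac yx+2\sqrt x}_{F(x,y)}
\;+\;\eps\,\underbrace{\Big(yz+\frac{2}{x\sqrt z}\Big)}_{G(x,y,z)} .
\end{equation}
The four numbers $1/y,\ y/x,\ \sqrt x,\ \sqrt x$ have product $1$, and so do the three numbers $z,\ 1/\sqrt z,\ 1/\sqrt z$. Hence
\begin{equation}\label{eq:amgm}
\begin{aligned}
F(x,y)&\ge4, &&\text{with equality only at } x=y=1,\\
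G(1,1,z)&\ge3, &&\text{with equality only at } z=1 .
\end{aligned}
\end{equation}

\paragraph{Step 2: compare with $(1,1,1)$.}
This point is feasible, since $\tau^{-1/3}\le1\le n\tau^{1/6}$. So we may restrict the minimization to points with $F+\eps G\le4+3\eps$. Because $G>0$ and $F\ge4$, such points satisfy
\begin{equation}\label{eq:trap}
F\le4+3\eps
\qquad\text{and}\qquad
G\le3 .
\end{equation}

\paragraph{Step 3: let $T\to\infty$.}
By \eqref{eq:trap}, both $F$ and $G$ are at most $7$. Bounding each of their terms by $7$ gives
\[
\frac17\le y\le7x,\qquad \sqrt x\le\frac72,\qquad \Big(\frac{2}{7x}\Big)^2\le z\le\frac7y .
\]
These inequalities confine $(x,y,z)$ to a compact subset of $(0,\infty)^3$ that is independent of $T$. The constraints $\alpha\le1$ and $b\ge1$ are closed, so the minimum is attained.

By \eqref{eq:trap} and continuity, any limit point of minimizers as $T\to\infty$ has $F\le4$ and $G\le3$. By \eqref{eq:amgm}, it has $x=y=1$, and then $z=1$. Therefore the minimizers converge to $(1,1,1)$.

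In view of \eqref{eq:sub}, this proves \eqref{eq:law}. It also proves the agreement with \eqref{eq:fixed}, because $x=\alpha/\bar\alpha_T(b)$ and $y=\eta/\bar\eta_T(b)$. Finally, minimizers satisfy $4+\eps G\le F+\eps G\le4+3\eps$ with $G\to3$, which gives \eqref{eq:value}. \qed

\subsection{Integer constraints and general coefficients}\label{app:variants}

We prove Corollary~\ref{cor:variants}. Note that the convergence in Step~3 needs only $F\le4+o(1)$ and $G\le3+o(1)$.

\paragraph{Integer $b$ and $K$.}
There are finitely many admissible pairs $(b,K)$. For each, the objective tends to infinity as $\eta\to0$, $\eta\to\infty$ or $\alpha\to0$, so a minimizer exists. For $bK\le T$, \eqref{eq:proxy} gives
\[
\perf_T\le\perf_{bK}\le\frac{T}{bK}\,\perf_T .
\]
Compare with $b=\lceil n\tau^{1/6}\rceil$, $K=\lfloor T/b\rfloor$ and $x=y=1$. This point is feasible for large $T$, and it has $z\to1$ and $T/(bK)=1+O(T^{-5/6})=1+o(\eps)$. Consequently every minimizer satisfies
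\[
4+\eps G\;\le\; F+\eps G\;\le\;\frac{\perf_{bK}}{\sqrt{C_1C_3}\;\tau^{-1/4}}\;\le\;4+\big(3+o(1)\big)\eps .
\]
Thus $F\le4+o(1)$ and $G\le3+o(1)$, and Step~3 applies.

\paragraph{General $\kappa$.}
In \eqref{eq:identity}, the summand $\eps G$ becomes
\[
\eps\Big(\kappa yz+\frac2{x\sqrt z}\Big)=\kappa^{1/3}\eps\;G\big(x,y,\kappa^{2/3}z\big).
\]
Apply Steps 2 and 3 with $\kappa^{1/3}\eps$ and $\kappa^{2/3}z$ in place of $\eps$ and $z$. The comparison point is again feasible for large $T$. \qed

\subsection{Joint tuning, finite budget}\label{app:exact}

We prove Corollary~\ref{cor:exact}. By \eqref{eq:law}, for large $T$ every minimizer has $\alpha<1$ and $b>1$, so it is a stationary point of $F+\eps G$. Using $\alpha=\eps xz$, the conditions in $z$, $y$ and $x$ become, in turn,
\[
yz=\frac1{x\sqrt z},
\qquad
\frac1y=(1+\alpha)\frac yx,
\qquad
\sqrt x=(1+2\alpha)\frac yx .
\]
The first two give $(xz)^3=x/y^2=1+\alpha$, that is, $\tau\alpha^3=1+\alpha$. This equation has exactly one positive solution, because $\alpha^{-3}+\alpha^{-2}$ decreases strictly from $\infty$ to $0$. With the third condition we obtain
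\[
x=\frac{1+2\alpha}{(1+\alpha)^{1/2}},
\qquad
y=\frac{(1+2\alpha)^{1/2}}{(1+\alpha)^{3/4}},
\qquad
z=\frac{(1+\alpha)^{5/6}}{1+2\alpha},
\]
and \eqref{eq:sub} yields the stated formulas. The expansion of $\alpha$ follows from $\alpha=\eps(1+\alpha)^{1/3}$. \qed

\subsection{Fixed batch size and fixed momentum}

For completeness, the same four-term inequality gives the two restricted regimes of \cite{shulgin}, which concern truncated proxies at large $T$.

\paragraph{Fixed batch size.}
The proxy used for \cite[Theorem~2]{shulgin} consists of the three invariant terms, so it equals $\sqrt{C_1C_3}\,\tau^{-1/4}F(x,y)$. At fixed $x$ it is smallest for $y=\sqrt x$, that is, for $\eta=\sqrt{C_1b\alpha/(C_3T)}$. By \eqref{eq:amgm}, its overall minimum is $4\sqrt{C_1C_3}\,\tau^{-1/4}$, attained exactly at the schedules \eqref{eq:fixed}.

\paragraph{Fixed momentum.}
The proxy of \cite[Theorem~1]{shulgin} is $C_1b/(\eta T)+\tilde C_3\eta+\tilde C_2/\sqrt b$, with constants $\tilde C_2,\tilde C_3>0$. At fixed $b$ and $K=T/b$, it is smallest when the first two terms are equal. This gives $\eta\propto K^{-1/2}=b^{1/2}T^{-1/2}$ and the value $2(C_1\tilde C_3/K)^{1/2}+\tilde C_2/\sqrt b$. When $b$ is free, split the last term into two halves. The four summands have product $C_1\tilde C_3\tilde C_2^2/(4T)$, and $(\eta,b)$ can be chosen to make them equal. At the minimum each is therefore proportional to $T^{-1/4}$, so $\eta\propto T^{-1/4}$, $b\propto T^{1/2}$, and the value is proportional to $T^{-1/4}$.

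\end{document}
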